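\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\TT}{\textnormal{\textsc{Turning Tiles}}}
\newcommand{\GG}{\textnormal{\textsc{Generalized Geography}}}
\DeclareMathOperator{\tow}{tow}

\title{\textsc{Turning Tiles} is PSPACE-complete on $O(\log^* n)$ rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The board game \TT{} is a universal ruleset, and deciding its winner is known to be PSPACE-complete. The known reduction draws a general planar graph on the board, so it does not tell us how narrow a hard board can be. This paper proves that \TT{} with one token is PSPACE-complete on boards with $n$ columns and $72\log^* n+O(1)$ rows, even if every connected blue or red region has at most two tiles. With one token and at most $\frac15\log^* n$ rows, the winner can be found in polynomial time. The number of rows is therefore optimal up to a constant factor unless $\mathrm{P}=\mathrm{PSPACE}$. With two tokens and regions of unrestricted size, the game is PSPACE-complete on a constant number of rows.
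\end{abstract}

\section{Introduction}

In a combinatorial game, two players move in turn without chance or hidden information. A ruleset is \emph{universal} if its positions realize all short game values. Carvalho and Santos~\cite{CS} proved this property for \textsc{Generalized Konane}, and Suetsugu~\cite{S22,S23} proved it for \TT, \textsc{Go on Lattice} and \textsc{Beyond the Door}. Yoshiwatari, Kiya, Suetsugu, Hanaka and Ono~\cite{YKSHO} then showed that \TT{} is PSPACE-complete, already with one token. They embed a planar instance of \GG{} in the board, with no restriction on the number of rows. Since \GG{} can be solved in linear time on graphs of bounded treewidth~\cite{Bod}, one may expect narrow boards to be easy. How many rows does the hardness need?

This paper answers the question up to a constant factor. We prove the following for boards with $n$ columns, where $\log^*$ is the iterated logarithm.
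\begin{itemize}
\item With one token, \TT{} is PSPACE-complete on $72\log^* n+O(1)$ rows, even if every connected blue or red region has at most two tiles (Theorem~\ref{thm:one}).
\item With two tokens, it is PSPACE-complete on a constant number of rows (Theorem~\ref{thm:two}).
\item With one token, it is solvable in linear time for each fixed number of rows, and in polynomial time on at most $\frac15\log^* n$ rows (Theorem~\ref{thm:alg}).
\end{itemize}
The first reduction also shows that \GG{} is PSPACE-complete on planar bipartite graphs of treewidth $O(\log^*|V|)$. For the edge variant of that game, H{\o}ivik and V{\aa}gset~\cite{HV} recently proved XNLP-hardness with respect to pathwidth.

We use several earlier ideas. Trading the width of a formula for quantifier alternations is due to Pan and Vardi~\cite{PV} and Atserias and Oliva~\cite{AO}; Lemmas~\ref{lem:compress} and~\ref{lem:normal} are a version of their technique. Our crossing gadget follows Lichtenstein and Sipser~\cite{LS}, and side tiles that punish a move of the wrong length appear in~\cite{S22,YKSHO}. The two-token reduction ends in a race with detours, a device used for partizan geography (see, e.g.,~\cite{Oka}). The algorithm is a finite-state argument in the spirit of~\cite{Bod}. Our main contribution is a planar construction that spends only a constant number of rows on each quantifier block, although the token can never cross its own path.

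\medskip

\TT{} is played by Blue and Red on a rectangular array of tiles. A tile either lies face up and shows blue or red, or lies face down and shows black. Tokens stand on some black tiles. In a move, a player selects any token and one of the four directions, and slides the token over one or more consecutive tiles of that player's color. All these tiles, including the last, become black. The first player without a move loses. As a decision problem, \TT{} asks whether Blue, moving first, wins a given position.

\section{Preliminaries}

A \emph{cluster} is a maximal set of face-up tiles of one color that is connected through shared sides. Logarithms have base $2$. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^* n$ be the least $i$ with $\tow(i)\ge n$.

Both reductions start from the following problem.

\begin{lemma}[\cite{SM}]\label{lem:qbf}
It is PSPACE-complete to decide the truth of $\Phi=Q_1x_1\cdots Q_\nu x_\nu\,\varphi$, where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is a CNF formula.
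\end{lemma}

A \emph{program} $P$ with \emph{memory} $w$ reads Boolean variables $u_1,\dots,u_m$ once each, in this order. Its state is a string in $\{0,1\}^w$, initially $0^w$. Reading $u_i$ changes the state $q$ to $\delta_i(q,u_i)$, where each $\delta_i$ is given by its own table. The final state determines whether $P$ accepts. By modifying $\delta_m$, we may always assume that $0^w$ is the only accepting state.

\begin{lemma}\label{lem:compress}
Let $P$ be a program with memory $w\ge10$ on a set $X$ of $m$ variables. In time polynomial in $m$ and $2^w$, we can construct a program $P'$ with memory $\lceil\log w\rceil+5$ on at most $4^wm$ variables such that
\[
P(X)\iff \exists Y\,\forall Z\; P'(X,Y,Z).
\]
The two programs read $X$ in the same relative order. The statement also holds with $\forall Y\exists Z$ in place of $\exists Y\forall Z$.
\end{lemma}

\begin{proof}
For all $1\le i\le m$, $q\in\{0,1\}^w$ and $\beta\in\{0,1\}$, the set $Y$ contains two $w$-bit strings $U_{i,q,\beta}$ and $V_{i,q,\beta}$. The set $Z$ consists of $\lceil\log w\rceil$ bits that encode an index $j\in\{1,\dots,w\}$, where every index has at least one code. The total number of variables is $\lceil\log w\rceil+m(1+4w2^w)\le4^wm$.

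The program $P'$ first reads $Z$. Then, for $i=1,\dots,m$, it reads $u_i$ followed by the pairs $(U_{i,q,\beta},V_{i,q,\beta})$, one pair after another. It accepts if and only if the following hold.
\begin{enumerate}
\item[(a)] There are bits $e_0,\dots,e_m$ with $e_0=e_m=0$ such that every $U_{i,q,\beta}$ has $j$th bit $e_{i-1}$ and every $V_{i,q,\beta}$ has $j$th bit $e_i$.
\item[(b)] Whenever $u_i=\beta$ and $U_{i,q,\beta}=q$, we have $V_{i,q,\beta}=\delta_i(q,\beta)$.
\end{enumerate}
The position in the input, and hence $i$, $q$, $\beta$ and $\delta_i(q,\beta)$, is built into the tables. Besides $Z$, it is thus enough to store five bits: $e_{i-1}$, $e_i$, $u_i$, whether the premise of (b) holds so far for the current pair, and whether a violation has occurred.

Condition (a) holds for all $j$ exactly when there are states $q_0,\dots,q_m$ with $q_0=q_m=0^w$ such that every $U_{i,q,\beta}$ equals $q_{i-1}$ and every $V_{i,q,\beta}$ equals $q_i$. In that case, (b) says that $q_i=\delta_i(q_{i-1},u_i)$ for all $i$. Hence a suitable $Y$ exists if and only if $P$ accepts.

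For the last statement, apply the construction to the complement of $P$ and complement the result.
\end{proof}

\begin{lemma}\label{lem:normal}
A formula $\Phi$ of length $L$ as in Lemma~\ref{lem:qbf} can be transformed in polynomial time into an equivalent sentence
\begin{equation}\label{eq:normal}
Q_1x_1\cdots Q_\nu x_\nu\;Q'_1X_1\cdots Q'_{p-1}X_{p-1}\;P .
\end{equation}
Here each $X_r$ is a block of variables under a single quantifier, $p$ is even, and $p\le\log^*L+O(1)$. The program $P$ has memory at most $9$, has at least $L$ variables, and reads $x_1,\dots,x_\nu$ in this relative order.
\end{lemma}

\begin{proof}
We have $\varphi\iff\forall Z_0\,P_0$, where $P_0$ reads a clause index $Z_0$, then reads $x_1,\dots,x_\nu$, and checks the indexed clause. Its memory is $w_0=O(\log L)$. As long as the memory is at least $10$, apply Lemma~\ref{lem:compress}, using the forms $\forall\exists$ and $\exists\forall$ alternately. After adjacent blocks with the same quantifier are merged, each application adds one block.

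Put $w'=\lceil\log w\rceil+5$. If $w\le8\tow(i)$ with $i\ge2$, then $w'\le\tow(i-1)+8\le8\tow(i-1)$. If $w\le8\tow(1)=16$, then $w'\le9$. So there are at most $\log^*w_0$ applications.

Moreover, $w'\le0.9w$ for $w\ge10$, so the memories to which the lemma is applied sum to at most $10w_0$. The number of variables therefore grows by a factor of at most $4^{10w_0}=L^{O(1)}$. Finally, we add ignored variables and an empty block if necessary.
\end{proof}

We also use a reformulation of \GG, the game in which the players alternately move a token along an arc to an unvisited vertex. A \emph{return game} is played on a directed graph with a start vertex, where each vertex is owned by Blue or Red. The owner of the current vertex moves the token along an outgoing arc, and loses if there is none. As soon as the token visits a vertex for the second time, the owner of that vertex wins.

A \emph{drawing} places the vertices at distinct points of $\mathbb Z^2$ and represents the arcs by simple lattice paths with no vertex in their interiors. Apart from common endpoints, two arcs meet only at \emph{crossings}, which one passes horizontally and the other vertically. A strategy is \emph{simple} if no play consistent with it passes through a crossing twice.

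\section{PSPACE-completeness of \TT{} with one token}\label{sec:one}

\begin{theorem}\label{thm:one}
There is a constant $c_0$ such that \TT{} with one token is PSPACE-complete on boards with $n$ columns and at most $72\log^*n+c_0$ rows, even if every cluster has at most two tiles.
\end{theorem}

\begin{proof}
Every move turns a tile, so a depth-first search of the game tree needs only polynomial space. This holds for any number of tokens.

For the hardness, take the sentence~\eqref{eq:normal}. Let $P$ read $u_1,\dots,u_m$, let $K\le512$ be its number of states, and put $X_0=\{x_1,\dots,x_\nu\}$.

We first outline the reduction. We draw a return game in which the token sweeps through $p$ layers, alternately rightward and leftward. In layer $r$, the players choose the values of $X_r$ and Blue copies all earlier values. Red can challenge a copy by looking into the layer below. A last sweep evaluates $P$. We then remove the crossings and replace the vertices and arcs by tiles.

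\paragraph{Gadgets for variables}
Each layer $r=0,\dots,p-1$ has one \emph{cell} for each variable $u_i$. It is a \emph{copy cell} if $u_i\in X_0\cup\dots\cup X_{r-1}$. A cell has vertices $c,d$ and, for $\beta\in\{0,1\}$, vertices $a_\beta,b_\beta,t_\beta$ and arcs
\[
c\to a_\beta\to b_\beta\to d,\qquad b_\beta\to t_\beta\to a_\beta .
\]
A copy cell also has a \emph{challenge arc} from each $b_\beta$ to the vertex $t_\beta$ of the cell of $u_i$ in layer $r-1$. Blue owns $a_\beta$ and $d$, and Red owns $b_\beta$ and $t_\beta$. The vertex $c$ belongs to Red if $u_i$ is a universal variable of $X_r$, and to Blue otherwise. Moving from $c$ to $a_\beta$ gives the cell the \emph{value} $\beta$. If $u_i$ lies in a block after $X_r$, this value is never used.

\begin{figure}[htbp]
\begin{verbatim}
        y=2        +<--t0  +-------+   +<--t1
                   v   ^   |       |   v   ^
        y=1    +-->a0->b0--|---+   +-->a1->b1------+
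               |       |   |   |           |       v
        y=0 -->c-------|---+   +-----------|------>d-->
                       v                   v
        x=     1   2   3   4   5   6   7   8   9   10
\end{verbatim}
\caption{A copy cell in an even layer. A plus sign is a bend.}\label{fig:cell}
\end{figure}

In an even layer, we draw a cell as in Figure~\ref{fig:cell}, with
\[
c=(1,0),\quad d=(10,0),\quad a_\beta=(2+5\beta,1),\quad b_\beta=(3+5\beta,1),\quad t_\beta=(3+5\beta,2).
\]
In an odd layer, we reflect the picture by $x\mapsto11-x$ and exchange the subscripts $0$ and $1$, so that $b_\beta$ and $t_\beta$ stay in column $3+5\beta$. The cell of $u_i$ in layer $r$ is translated by $(10(i-1),3r)$. Each challenge arc is then a vertical segment of length $2$.

Call $c\to a_\beta$, $b_\beta\to d$ and the challenge arc leaving $b_\beta$ the \emph{$\beta$-arcs} of the cell. The crossings in the figure are $(3,0)$, $(4,1)$ and $(8,0)$. Each involves a $0$-arc and a $1$-arc of the same cell.

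The start vertex $(0,0)$ belongs to Blue and has an arc to the first $c$ of layer $0$. Within a layer, each $d$ has an arc to the next $c$. The last $d$ of a layer is joined to the first $c$ of the next layer by going one unit outward, three up and one back. After drawing all layers, we multiply the $x$-coordinates by $2K$.

\paragraph{Gadget for evaluation}
This gadget lies above the last layer and consists of \emph{rails} and \emph{rungs}. A rung is a vertical arc, and no two rungs share a column. A rail is a horizontal path, directed rightward, whose vertices are the ends of the rungs attached to it. For all states $q$ and bits $\beta$, there are rails $S_{i,q}$ for $0\le i\le m$, and rails $T_{i,q,\beta}$ and $C_{i,\beta}$ for $1\le i\le m$. Two rails share a row exactly when their names differ only in $i$, so there are $3K+2$ rows. Red owns the vertices of the $T$-rails, and Blue owns those of the other rails.

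For $i=1,\dots,m$ in turn, we place the following rungs from left to right in positive columns:
\begin{enumerate}
\item $S_{i-1,q}\to T_{i,q,\beta}$ for all $q,\beta$;
\item $T_{i,q,0}\to C_{i,0}$ for all $q$, and then a rung from $C_{i,0}$ down to the vertex $t_0$ of the cell of $u_i$ in the last layer;
\item the same as in item 2, with the bit $1$ in place of $0$;
\item $T_{i,q,\beta}\to S_{i,\delta_i(q,\beta)}$ for all $q,\beta$.
\end{enumerate}
There is enough room. The first $t$-vertex lies in column $6K$ and is preceded by $3K$ rungs. Consecutive $t$-vertices are $10K$ columns apart and have at most $5K$ rungs between them. The order of the rungs ensures that rails in the same row are disjoint.

One more rung, to the right of all others, leads from the accepting rail $S_{m,0^w}$ to a \emph{goal vertex} $f$. This vertex lies in a new \emph{top row}, belongs to Red, and has no outgoing arc. Since $p$ is even, the last layer ends on the left. From its last $d$, an arc runs to column $0$ and then up to an additional first vertex of $S_{0,0^w}$.

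On every rail, the incoming rungs precede the outgoing ones. Thus on $S_{i-1,q}$ Blue announces a bit $\beta$. Red then either continues to $S_{i,\delta_i(q,\beta)}$, or challenges by sending the token to $t_\beta$ in the last layer. A play that reaches $f$ is won by Blue. A play that reaches a rejecting rail $S_{m,q}$ is won by Red.

\paragraph{Winning strategies}
We claim that Blue has a simple winning strategy if~\eqref{eq:normal} is true, and that Red has one otherwise. Note that the variables are chosen in the order of the quantifiers, up to the irrelevant order within each of $X_1,\dots,X_{p-1}$.

Suppose that the sentence is true. Blue chooses the existential variables by a winning strategy for the sentence, and copies and announces all values correctly. If Red moves from $b_\beta$ to $t_\beta$ in the same cell, or makes a challenge, then the token goes on to a visited vertex $a_\beta$, and Blue wins. Otherwise the token follows an accepting run of $P$ and reaches $f$.

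Suppose that the sentence is false. Red chooses the universal variables by a winning strategy and lets the token advance as long as Blue copies and announces correctly. If Blue always does so, the token reaches a rejecting rail. Otherwise Red challenges the first wrong bit $\beta$. The vertices $t_\beta,a_\beta,b_\beta$ of the cell below are unvisited. The token passes through them, and Red wins by moving it back to $t_\beta$.

In all these plays, no cell has both a $0$-arc and a $1$-arc used. In the evaluation gadget, the token never goes left and uses at most one vertical segment in each column. Hence both strategies are simple.

\paragraph{Gadgets for crossings}
Scale the drawing by $3$ and make every lattice point on an arc a vertex. Each crossing becomes a vertex $z$ on two straight paths $v_1\to z\to v_1'$ and $v_2\to z\to v_2'$. Add a path of length two from $v_1'$ to $v_2$, and another from $v_2'$ to $v_1$, through two opposite corners of the $3\times3$ block centered at $z$. These blocks are disjoint, and no arc used their corners before. Red owns $v_1,v_2,v_1',v_2'$, and Blue owns all other new vertices, including $z$.

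Consider the first entry into such a block, say at $v_1$. If Blue turns from $z$ to $v_2'$, then Red leads the token back to $v_1$ and wins. If Blue goes straight and Red takes the added path from $v_1'$, then the token returns to $z$ through $v_2$, and Blue wins. Otherwise the token continues along its original arc.

A player with a simple winning strategy can therefore follow it arc by arc and punish any deviation, because no block is entered twice. So the winner is unchanged, and every arc now joins two adjacent lattice points.

\paragraph{Connection gadgets}
Scale the new drawing by $8$. Each vertex becomes a single tile whose color is \emph{opposite} to that of its owner. The start tile is turned to black and carries the token. An arc whose head belongs to Red is replaced by a rotated or reflected copy of a gadget in Figure~\ref{fig:arc}, with tail $(0,0)$ and head $(8,0)$. If the head belongs to Blue, we exchange the colors. All remaining tiles are black.

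\begin{figure}[htbp]
\begin{verbatim}
        y= 2   . . . . R . . . .        . . . . R . . . .
        y= 1   . . . R B B . . .        . . . R B B . . .
        y= 0   r B R B . R B R b        b R B B . R B R b
        y=-1   . . . . . . . . .        . . R . . . . . .
        x=     0 1 2 3 4 5 6 7 8        0 1 2 3 4 5 6 7 8
\end{verbatim}
\caption{Arcs to a vertex of Red from a vertex of Blue (left) and of Red (right). The letters give the colors, lowercase letters are vertex tiles, and dots are black.}\label{fig:arc}
\end{figure}

The inner tiles of a gadget satisfy $|y|<\min(x,8-x)$. Hence different gadgets lie strictly inside different regions cut out by the lines $x\pm y\in8\mathbb Z$, and their inner tiles are never adjacent. In particular, every cluster has at most two tiles.

When the token first arrives at a vertex, its owner is to move. The gadget through which it came is closed by a black tile, and the other incident gadgets are untouched. We check the two kinds of options, using the colors of the figure.

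Suppose that the owner enters an incoming gadget from its head. The moves to $(7,0)$, $(6,0)$, $(5,0)$ and $(5,1)$ are forced, and then Red, the owner of the head, is stuck. So this option loses.

Suppose that the owner enters an outgoing gadget. The only choices are whether Blue stops early at $(4,1)$ or, in the right gadget, at $(2,0)$. Red answers such a stop by moving to $(4,2)$ or $(2,-1)$, respectively, and Blue is stuck. Otherwise Red eventually moves to $(7,0)$. If the head is unvisited, Blue must move onto it. If it was visited, Blue is stuck, and the owner of the head wins.

These are exactly the rules of the return game. Thus Blue wins the position if and only if $\Phi$ is true.

The construction takes polynomial time. The first drawing has $3p+3K+3$ rows and is scaled by $24$, so the board has $72p+O(K)$ rows. It has $n\ge m\ge L$ columns, and $p\le\log^*L+O(1)$. This gives the stated bound.
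\end{proof}

The intermediate game gives a lower bound that complements the algorithm of Bodlaender~\cite{Bod}.

\begin{corollary}
\GG{} is PSPACE-complete on planar bipartite directed graphs with maximum degree at most $4$ and treewidth $O(\log^*|V|)$. Unless $\mathrm P=\mathrm{PSPACE}$, it cannot be solved in time $\tow(o(t))\,|V|^{O(1)}$ on graphs of treewidth $t$.
\end{corollary}

\begin{proof}
Take the return game after the removal of crossings. Its graph has at least $L$ vertices and lies in a grid with $O(\log^*L)$ rows. Subdivide each arc whose ends have the same owner by a vertex of the other player. Now the players alternate and a move to a visited vertex loses, so we obtain an equivalent instance of \GG{} with the stated properties. Membership in PSPACE follows by depth-first search. For the second statement, note that $\tow(o(\log^*|V|))\le|V|$ for large $|V|$.
\end{proof}

\section{PSPACE-completeness of \TT{} with two tokens}

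\begin{theorem}\label{thm:two}
There is a constant $h_0$ such that \TT{} with two tokens is PSPACE-complete on boards with $h_0$ rows.
\end{theorem}

\begin{proof}
Only the hardness remains to be shown. The second token lets us compare a count with a threshold once, at the end of the play. We first show that with this comparison four layers suffice, and then we build the comparison from tiles.

\paragraph{A program with a score}
Let $\varphi$ in Lemma~\ref{lem:qbf} have $k\ge1$ clauses, and put $M=(k+1)\nu$. We use variables $y_1,\dots,y_M$, where $y_i=x_i$ for $i\le\nu$. We also use a string $z=z_1\cdots z_M$, with $|z|$ denoting its number of ones, and two bits $e$ that select one of three modes. Call $z$ a \emph{witness} if its ones occupy exactly the positions $i,\dots,j-1$ for some $1\le i<j\le M$ with $y_i\ne y_j$.

The program $P$ reads $e,y_1,z_1,\dots,y_M,z_M$. Some of its transitions $(i,q,\beta)$ are \emph{marked}, and the \emph{score} of a run is the number of marked transitions that it uses. In every mode, $P$ rejects unless $(y_{j\nu+1},\dots,y_{j\nu+\nu})$ satisfies the $j$th clause for each $j=1,\dots,k$. The modes differ as follows.
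\begin{itemize}
\item In mode 1, $P$ also rejects if $z$ is a witness, and the score is $M$.
\item In mode 2, the score is $|z|+(M-\nu-1)$.
\item In mode 3, the score is $(M-|z|)+(\nu-1)$.
\end{itemize}
The terms $|z|$ and $M-|z|$ are collected while reading the $z_i$. The other terms lie between $0$ and $M$ and are collected while reading the $y_i$. Constant memory suffices, since the clauses are built into the tables and a finite automaton recognizes witnesses.

Say that $P$ \emph{succeeds} if it accepts with score at least $M$. Some mode succeeds exactly when all clause checks pass and $z$ is not a witness with $|z|=\nu$. There is no such witness exactly when $y_i=y_{i+\nu}$ for all $i\le M-\nu$. Therefore $\Phi$ is equivalent to
\[
Q_1x_1\cdots Q_\nu x_\nu\;\exists y_{\nu+1}\cdots y_M\;\forall z\;\exists e\;[P\text{ succeeds}].
\]

Draw the return game of Section~\ref{sec:one} for this sentence, with $p=4$ and with $K$ the constant number of states of $P$. For each marked transition, replace its rung in item 4 by two rungs in consecutive columns, one up to the top row and one down to the target rail. Join them by a unit arc in the top row whose ends belong to Blue. At most $7K$ rungs now lie between consecutive $t$-vertices, so there is still room. Give $f$ to Blue, and declare that a play reaching $f$ is won by Blue if and only if it has used at least $M$ arcs of the top row.

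The strategies of Section~\ref{sec:one} remain simple and winning. The removal of crossings also remains valid, since it preserves the sequence of original arcs. After that step, call the middle third of each arc of the top row a \emph{bonus arc}. Both its ends belong to Blue and have indegree $1$.

\paragraph{Gadgets for bonus arcs and the goal}
We replace vertices and arcs by tiles as before, except that bonus arcs use the left gadget of Figure~\ref{fig:race}. Its tiles below $y=3$ again satisfy $|y|<\min(x,8-x)$. The other gadgets in the top row are reflected so that they reach at most one tile above that row.

\begin{figure}[htbp]
\begin{verbatim}
    y=4   . . . . . . . . .        .  .  B  B  B  .  .  .  .
    y=3   B B B B B B B B B        B  B  B  .  B  R  *  .  .
    y=2   . . . B B . . . .        .  .  .  .  B  R  .  .  .
    y=1   . . B R R R . . .        .  .  .  .  B  R  R  R  R
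    y=0   r B R . . B R B r        .  .  .  .  f  .  .  .  .
    x=    0 1 2 3 4 5 6 7 8       -4 -3 -2 -1  0  1  2  3  4
\end{verbatim}
\caption{A bonus gadget below the track (left) and the goal gadget (right). The tile $f$ is red and is entered from below. The star is the second token.}\label{fig:race}
\end{figure}

Around $f=(0,0)$ we add the right gadget of the figure. It consists of the blue tiles $(0,1),\dots,(0,4)$, the second token at $(2,3)$, and two paths.
\begin{itemize}
\item The blue \emph{track} $(-1,4),(-2,4),(-2,3),(-3,3),\dots$ continues left beyond all bonus gadgets. Let $\ell$ be its number of tiles.
\item The red \emph{reserve} $(1,3),(1,2),(1,1),(2,1),(3,1),\dots$ continues right until it has $\ell+2M$ tiles.
\end{itemize}

\paragraph{Play before the goal}
Suppose that the first token has not left $f$. Blue cannot move the second token from its initial place. If Red moves it, it stops at $(1,3)$. Blue replies by moving it to $(0,3)$, and can then move it to $(0,4)$, $(-1,4)$ and $(-2,4)$ in three further turns. None of these four tiles has a face-up red neighbor, so Red must use the first token. Red's moves with that token stay within one red cluster, which has at most three tiles. Hence Red runs out of moves first. We may thus assume that the second token does not move in this phase.

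In a bonus gadget, the only choice is where Red stops among $(3,1)$, $(4,1)$ and $(5,1)$. After an early stop, Blue moves one tile north, Red cannot move the first token, and Blue wins. After a stop at $(5,1)$, the token is forced to the head. So the tiles simulate the return game until the first token reaches $f$. At that moment, the tiles $(3,1),(4,1),(5,1)$ are black in every used bonus gadget and red in every unused one. Let $g$ be the number of used bonus gadgets.

\paragraph{Play after the goal}
From $f$, Blue must go north. If Blue stops before $(0,4)$, Red moves the first token one tile east, and Blue has no move. So Blue goes to $(0,4)$, and it is Red's turn. From now on only Red can move the second token, and it provides Red with up to $\ell+2M$ moves.

Suppose that $g\ge M$. Blue follows the track one tile at a time. At each used bonus gadget, Blue takes the detour $(4,3),(4,2),(3,2),(3,3)$. The first token never has a face-up red neighbor, and Blue has $\ell+2g\ge\ell+2M$ moves. Hence Blue wins.

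Suppose that $g<M$. Call the tile $(4,2)$ of an unused bonus gadget a \emph{trap}. Blue can enter a trap only from the north or the west, and must stop there. Red then wins by moving the first token to $(4,1)$. In all other situations, Red advances the second token by one tile.

If Blue avoids the traps, the first token follows a self-avoiding path along the track and the detours. If this path enters the tile $(3,2)$ of an unused gadget, it ends there and misses the track tile $(2,3)$ above that gadget. So Blue has at most $\ell+2g$ moves that avoid the traps. Red needs one initial move and one reply to each of them, and $\ell+2g+1\le\ell+2M$. Hence Red wins.

Thus Blue wins if and only if $\Phi$ is true. The board is built in polynomial time, and its number of rows is bounded by a constant because $p$ and $K$ are.
\end{proof}

Extra tokens can be placed in new black columns, where they never move. This gives the following corollary.

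\begin{corollary}
For every fixed $k\ge2$, \TT{} with $k$ tokens is PSPACE-complete on boards with $h_0$ rows.
\end{corollary}

\section{Polynomial-time cases of \TT}

We now show that Theorem~\ref{thm:one} is tight up to the constant factor, unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:alg}
\TT{} with one token on a board with $h$ rows and $n$ columns can be solved in time $O(\tow(4h+5)\,n)$. In particular, it can be solved in polynomial time if $h\le\frac15\log^*n$.
\end{theorem}

\begin{proof}
We regard a board as a word whose letters are its columns. We bound the size of a finite automaton that accepts the one-token boards won by Blue, and then construct it.

Split each move into unit steps. The player in turn chooses a direction and makes a step. A step that does not reach a face-up tile of that player's color loses at once. After a successful step, the player either ends the turn or steps again in the same direction. This does not change the winner.

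Cut a board between two columns into a nonempty left part $C$ and a possibly empty right part $D$. A step across the cut in a given direction is described by its row and its player. Let $E$ be the set of these $2h$ descriptions. A \emph{visit} begins with a step $e\in E$ into $C$. It ends when the game ends, or when a player decides on a step $e'\in E$ out of $C$, before the success of that step is examined. In the latter case its \emph{result} is $(e',C')$, where $C'$ is the token-free left part that remains. A visit is a finite game that depends only on $e$ and $C$.

Let $\mathcal C_k$ be the set of token-free left parts with at most $k$ face-up tiles in their last column. If a visit to $C\in\mathcal C_k$ has the result $(e',C')$, then $C'\in\mathcal C_{k-1}$. We define a \emph{type} $\tau_k(C)$ for $C\in\mathcal C_k$ and write $\mathcal T_k$ for the set of types that occur. The function $\tau_0$ is constant. For $k\ge1$, let $\tau_k(C)$ consist of all pairs $(e,A)$ with $e\in E$ and $A\subseteq E\times\mathcal T_{k-1}$ that have the following property: in the visit beginning with $e$, Blue can force that either Blue wins or the result $(e',C')$ satisfies $(e',\tau_{k-1}(C'))\in A$.

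Consider any moment at which the token is in the right part, or a step into it has just been decided. We claim that replacing the left part $C\in\mathcal C_k$ by a part of the same type preserves the winner. For $k=0$ this holds because every step into the left part loses. For $k\ge1$, the two games coincide until the first step $e$ into the left part. Fix the right part as it is at that time. By induction, the winner after a result $(e',C')$ depends only on $(e',\tau_{k-1}(C'))$. Let $A$ be the set of those pairs for which Blue wins. Then Blue wins from the step $e$ if and only if $(e,A)\in\tau_k(C)$. This proves the claim.

If the left part initially contains the token, define its type in the same way, as the family of all $A\subseteq E\times\mathcal T_h$ that Blue can force in the play up to the first step out of it. By the claim, this type and the right part determine the winner.

Put $s_k=2h|\mathcal T_k|$. Then $s_0=2h\le\tow(h)$. Since $2\le2h\le s_{k-1}$, we have
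\[
s_k\le 2h\cdot2^{2h\cdot2^{s_{k-1}}}\le2^{2^{2^{s_{k-1}}}},
\]
and so $s_h\le\tow(4h)$. Every token-free left part lies in $\mathcal C_h$. We add one class for the empty word and one for the words with more than one token. The language then has at most
\[
|\mathcal T_h|+2^{2^{s_h}}+2\le\tow(4h+3)=:N
\]
Myhill--Nerode classes.

In its minimal automaton, every state is reached by a word of length less than $N$, and any two states are distinguished by a word of length less than $N$. We can therefore construct the automaton by exhaustively solving all one-token boards with $h$ rows and at most $2N$ columns. This takes time $2^{O(hN)}=O(\tow(4h+5))$. Running the automaton on the input gives the stated bound.

Finally, let $h\le\frac15\log^*n$. If $\log^*n\ge30$, then $4h+5<\log^*n$, so $\tow(4h+5)<n$. Otherwise $h$ is bounded by a constant.
\end{proof}

The cluster size in Theorem~\ref{thm:one} is also optimal unless $\mathrm P=\mathrm{PSPACE}$. If there is one token and every cluster is a single tile, then each move is one step and adjacent face-up tiles have different colors. The game is then \GG{} on the undirected adjacency graph of the face-up tiles, with a start vertex joined to the blue neighbors of the token. That game is solvable in polynomial time on undirected graphs~\cite{FSU}.

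Our last corollary concerns the two related universal rulesets. Suetsugu~\cite[proofs of Theorems 5 and 6]{S23} converts a position of \TT, tile by tile, into positions of \textsc{Go on Lattice} and \textsc{Beyond the Door} with the same dimensions, the same number of tokens and isomorphic game trees. Both rulesets are in PSPACE, since every move uses up a node or a room.

\begin{corollary}
\textnormal{\textsc{Go on Lattice}} and \textnormal{\textsc{Beyond the Door}} are PSPACE-complete with one token on boards with $n$ columns and at most $72\log^*n+c_0$ rows, and with two tokens on boards with $h_0$ rows.
\end{corollary}

\begin{thebibliography}{99}
\bibitem{AO} A. Atserias and S. Oliva. Bounded-width QBF is PSPACE-complete. In \emph{STACS 2013}, LIPIcs 20, 44--54, 2013.
\bibitem{Bod} H. L. Bodlaender. Complexity of path-forming games. \emph{Theoretical Computer Science} 110(1):215--245, 1993.
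\bibitem{CS} A. Carvalho and C. P. Santos. A nontrivial surjective map onto the short Conway group. In \emph{Games of No Chance 5}, 271--284, 2019.
\bibitem{FSU} A. S. Fraenkel, E. R. Scheinerman and D. Ullman. Undirected edge geography. \emph{Theoretical Computer Science} 112(2):371--381, 1993.
\bibitem{HV} T. K. H{\o}ivik and E. R. V{\aa}gset. Edge Geography is XNLP-hard for pathwidth and in XP for tree-partition width. In \emph{ESA 2026}. arXiv:2607.03189.
\bibitem{LS} D. Lichtenstein and M. Sipser. GO is polynomial-space hard. \emph{Journal of the ACM} 27(2):393--401, 1980.
\bibitem{Oka} Y. Okada. The complexity of Undirected Partizan Edge Geography. arXiv:2609.18330, 2026.
\bibitem{PV} G. Pan and M. Y. Vardi. Fixed-parameter hierarchies inside PSPACE. In \emph{LICS 2006}.
\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{STOC 1973}, 1--9.
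\bibitem{S22} K. Suetsugu. Discovering a new universal partizan ruleset. arXiv:2201.06069, 2022.
\bibitem{S23} K. Suetsugu. New universal partizan rulesets and a new universal dicotic partisan ruleset. arXiv:2301.05497, 2023.
\bibitem{YKSHO} K. Yoshiwatari, H. Kiya, K. Suetsugu, T. Hanaka and H. Ono. Turning Tiles is PSPACE-complete. arXiv:2310.01983, 2023.
\end{thebibliography}

\end{document}
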